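\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\maj}{\operatorname{maj}}

\title{Conformal Prediction with Many Classes\\ when the Label Noise is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Prediction (CP) turns a classifier into a set predictor that contains the true class with a prescribed probability. When the calibration labels are noisy, existing corrections require the noise matrix, or clean labels from which to estimate it. We study calibration with neither. Each of $n$ samples is labeled by three annotators whose $k\times k$ noise matrices are unknown and unstructured. We give a polynomial-time algorithm with a finite sample correction term of order $\sqrt{k/n}$ for arbitrary class frequencies, and we prove that this is optimal up to logarithmic factors. For balanced classes and well-conditioned noise we obtain a correction term of order $1/\sqrt n$ that does not depend on $k$, as soon as there are polylogarithmically many samples per class. This is the rate of CP with clean labels, and it is reached long before the noise matrices can be learned in total variation.
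\end{abstract}

\section{Introduction}

A classifier that assists a human decision is most useful when it reliably narrows many possibilities down to a few. Conformal Prediction (CP) \citep{vovk} does this by thresholding a score. The threshold is chosen on a calibration set so that the prediction set contains the true class with probability $1-\alpha$, whatever the data distribution.

Calibration labels usually come from annotators who make mistakes. Ignoring the mistakes can inflate the prediction sets to hundreds of classes, and several methods correct the threshold by inverting the noise matrix \citep{sesia,clarkson,bortolotti}. \citet{penso} showed that for uniform noise of a known level, the finite sample correction is of order $1/\sqrt n$ regardless of the number of classes $k$. Human annotators, however, do not err uniformly, and their noise matrices are not given. Such a matrix has about $k^2$ parameters, and learning its rows in total variation takes order $k^2$ samples even when the true labels are shown. With a thousand classes, this is far beyond the size of a typical calibration set.

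In this study we determine the price of not knowing the noise. There are no clean labels, and each sample has three noisy labels that follow the model of \citet{dawid}. Apart from two numerical bounds on their quality, nothing is known about the annotators. For fixed quality bounds and confidence level, we prove the following.
\begin{enumerate}
\item For every distribution of features and classes, a correction term $O(\sqrt{k/n})$ suffices, and the threshold can be found by convex programming (Theorem~\ref{thm:general}). Classes may be arbitrarily rare.
\item For balanced classes and well-conditioned noise, with one annotator who is right more often than not, a correction term $O(1/\sqrt n)$ suffices for all $k\le n/\mathrm{polylog}\,n$ (Theorem~\ref{thm:balanced}). The number of unknown noise parameters can thus be almost $n^2$ with no effect on the rate.
\item The first rate is optimal up to a factor $\log^2k$, for any fixed number of annotators. The range of the second result cannot be extended to $k\ge n^{1+\xi}$ for any $\xi>0$. With only two annotators, no correction term tends to zero (Theorem~\ref{thm:lower}).
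\end{enumerate}
In the first result, a sufficiently accurate classifier can itself serve as the third annotator. That result also extends to noise that depends on the features (Section~\ref{sec:more}). Earlier work is discussed in Section~\ref{sec:related}.

\section{Background}

\subsection{Conformal Prediction}

Let $x$ be an input, $y\in[k]$ its true class, $k\ge2$, and $S(x,y)$ a fixed real-valued conformity score. Any randomization of the score is regarded as part of $x$. Define
\[
C_q(x)=\{\ell: S(x,\ell)\le q\},\qquad F^c(q)=p(y\in C_q(x)),\qquad q^*(t)=\inf\{q:F^c(q)\ge t\},
\]
with $\inf\emptyset=\infty$. An oracle that knows the clean distribution uses the threshold $q^*(1-\alpha)$.

Fix $\alpha,\delta\in(0,1)$. A procedure maps an i.i.d.\ calibration set to a set predictor $\hat C$, which need not be of threshold form. We say that it has \emph{slack} $\Delta$ on a family of distributions if, for every score and every distribution in the family, with probability at least $1-\delta$ over the calibration set and the randomness of the procedure,
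\begin{equation}\label{eq:slack}
p(y\in\hat C(x))\ge1-\alpha
\qquad\text{and}\qquad
\E|\hat C(x)|\le\E|C_{q^*(1-\alpha+\Delta)}(x)|.
\end{equation}
Here $(x,y)$ is a clean test pair. The sets must therefore be valid, and no larger than those of the oracle at level $1-\alpha+\Delta$. With clean labels, the best possible slack is of order $1/\sqrt n$.

\subsection{The Noise Model}

For vectors we write $|v|_1$ and $|v|_\infty$, and $t_-=\max(-t,0)$. For a matrix $M$, $M[z]$ is row $z$, $\|M\|_\infty=\max_z|M[z]|_1$, $\|M\|$ is the spectral norm and $\|M\|_F$ is the Frobenius norm. The entrywise product is denoted by $\circ$, and $\pi_z=p(y=z)$.

Each calibration sample consists of $x$ and three noisy labels $\ty=(\ty^1,\ty^2,\ty^3)$, where
\begin{equation}\label{eq:model}
p(\ty=(i_1,i_2,i_3)\mid x,y)=P_1(y,i_1)\,P_2(y,i_2)\,P_3(y,i_3)
\end{equation}
for unknown stochastic matrices $P_1,P_2,P_3$. We abbreviate $P=P_1$. The noise is \emph{$(\gamma,\kappa)$-admissible}, for $0<\gamma\le1\le\kappa$, if
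\[
P(z,z)\ge P(z,\ell)+\gamma\quad(\ell\ne z),\qquad \|P_j^{-1}\|_\infty\le\kappa\quad(j=1,2,3).
\]
The first condition fixes the names of the classes, and the second says that the labels are informative. Any three matrices with diagonal entries at least $1-\epsilon>1/2$ are admissible with $\gamma=1/\kappa=1-2\epsilon$. Uniform noise of any level up to $\epsilon<1$ is admissible with $\gamma=1-\epsilon$ and $\kappa=(1+\epsilon)/(1-\epsilon)$.

\section{CP Calibration under Unknown Noise}

In the upper bounds the calibration set has two halves of $n$ samples each. The labels of the first half are used to learn how to correct the noise, and the second half is used to set the threshold.

\subsection{Setting the Threshold Given Soft Labels}

A \emph{soft label} is a function $w:[k]^3\to\R^k$. Its entries may be negative, and we want $w(\ty)$ to be close to the indicator vector $e_y$ on average. Define
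\begin{equation}\label{eq:Fhat}
F^w(q)=\E\sum_{\ell\in C_q(x)}w_\ell(\ty),\qquad
\hat F(q)=\frac1n\sum_{i=1}^n\sum_{\ell\in C_q(x_i)}w_\ell(\ty_i),
\end{equation}
where $i$ runs over the second half.

\begin{lemma}\label{lem:threshold}
Let $w$ be fixed, with $|w|_1\le W$ and $\sup_q|F^w(q)-F^c(q)|\le\beta$. Let
\[
\Delta\ge\beta+5W\sqrt{\log(2/\delta)/n},\qquad \hat q=\inf\{q:\hat F(q)\ge1-\alpha+\Delta\}.
\]
Then, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:goal}
F^c(\hat q)\ge1-\alpha\qquad\text{and}\qquad\hat q\le q^*(1-\alpha+2\Delta).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $w\ge0$. Let $Z_i$ equal $S(x_i,\ell)$ with probability $w_\ell(\ty_i)/W$, and $+\infty$ with the remaining probability. Then $\hat F/W$ is the conditional expectation, given the data, of the empirical CDF of the $Z_i$. By the DKW inequality \citep{massart}, an empirical CDF has uniform error above $t$ with probability at most $2e^{-2nt^2}$. Integration and Jensen's inequality give $\E\sup|\hat F-F^w|\le1.3W/\sqrt n$. For signed $w$, treating the positive and negative parts separately doubles this bound.

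One sample changes the supremum by at most $2W/n$. By McDiarmid's inequality, the supremum exceeds its mean by more than $W\sqrt{2\log(2/\delta)/n}$ with probability at most $\delta/2$. Outside this event, $\sup|\hat F-F^c|\le\Delta$. Both functions are right-continuous, and (\ref{eq:goal}) follows.
\end{proof}

\subsection{Learning Soft Labels by Convex Programming}

If $P$ were known we could take $w=P^{-1}[\ty^1]$. We look for a substitute $R$ for $P^{-1}$. For $f,g,h\in\R^k$ define the trilinear forms
\[
T(f,g,h)=\E[f_{\ty^1}g_{\ty^2}h_{\ty^3}]=\E[(P_1f)_y(P_2g)_y(P_3h)_y],\qquad
T_1(f,g,h)=\E[(Pf)_y(Pg)_y(Ph)_y],
\]
and let $\hat T$ be the empirical version of $T$ on the first half.

For a bilinear or trilinear form, $\|\cdot\|_\square$ denotes its maximum over arguments in $[-1,1]^k$. For a bilinear form $B$, let $\|B\|_G$ be the maximum of $\sum_{i,j}B(e_i,e_j)\langle u_i,v_j\rangle$ over Euclidean vectors of length at most one. This is the value of a semidefinite program, and Grothendieck's inequality \citep[see][]{alon} gives
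\begin{equation}\label{eq:groth}
\|B\|_\square\le\|B\|_G\le2\|B\|_\square .
\end{equation}
All minimizations below are carried out to additive accuracy
\[
\eta=\sqrt{(6k+2\log(4/\delta))/n}.
\]

We first align the second and third annotators with the first. Let $A_2$ and $A_3$ minimize, over $\|A\|_\infty\le\kappa$, the $\|\cdot\|_G$ norms of the respective forms
\begin{equation}\label{eq:align}
(f,h)\mapsto\hat T(\one,Af,h)-\hat T(f,\one,h),\qquad
(f,g)\mapsto\hat T(\one,g,Af)-\hat T(f,g,\one).
\end{equation}
Then $\tilde T(f,g,h)=\hat T(f,A_2g,A_3h)$ is an estimate of $T_1$.

Next, let $R\one=\one$ and $U=PR$, so that the rows of $U$ sum to one. We have
\[
\sum_\ell T_1(Re_\ell,e_\ell,\one)=\E\langle U[y],P[y]\rangle,
\]
and among nonnegative $U$ this is maximized at $U=I$. Although $U$ is not observed, its negativity can be detected: the form $T_1(g,\cdot,\cdot)$ is positive semidefinite exactly when $(Pg)_y\ge0$ almost surely. Testing the $k$ columns of $R$ separately would accumulate $k$ estimation errors, so we test a random sum of columns. Let $s\in\{0,1\}^k$ have independent Bernoulli$(\gamma/4)$ entries, and define
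\begin{align}
N(g)&=\max\Big\{-\sum_{i,j}V_{ij}\,\tilde T(g,e_i,e_j):\ V\succeq0,\ V_{ii}\le1\text{ for all }i\Big\},\nonumber\\
\Psi(R)&=\frac{17\kappa^2}{\gamma}\,\E_sN(Rs)-\sum_\ell\tilde T(Re_\ell,e_\ell,\one).\label{eq:psi}
\end{align}
The function $N$ is a maximum of linear functions, so $\Psi$ is convex.

We will only be able to show that the minimizer makes the rows of $U-I$ small in the maximum norm, whereas coverage requires the $\ell_1$ norm. Multiplying two independently corrected labels converts one into the other. We call the resulting method Noise-Blind Conformal Prediction (NBCP); see Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Noise-Blind Conformal Prediction (NBCP)}\label{alg}
\begin{algorithmic}[1]
\State Input: a score $S$, levels $\alpha,\delta$, bounds $\gamma,\kappa$, and $2n$ samples with three noisy labels each.
\State Compute $\hat T$ from the first half, and $A_2,A_3$ from (\ref{eq:align}).
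\State Minimize $\Psi(R)$ subject to $R\one=\one$ and $\|R\|_\infty\le\kappa$.
\State Set $w(\ty)=R[\ty^1]\circ(A_2R)[\ty^2]$, and compute $\hat F$ from the second half by (\ref{eq:Fhat}).
\State Set $\Delta=4300\,\kappa^7\gamma^{-2}\eta$ and $\hat q=\inf\{q:\hat F(q)\ge1-\alpha+\Delta\}$.
\State For a test input $x$, return $C_{\hat q}(x)$.
\end{algorithmic}
\end{algorithm}

\subsection{Coverage Guarantees}

\begin{lemma}\label{lem:align}
With probability at least $1-\delta/4$, $\|\hat T-T\|_\square\le\eta$. Whenever this holds,
\begin{equation}\label{eq:aligned}
\E\big|(P_jA_jf-Pf)_y\big|\le7\kappa^2\eta\,|f|_\infty\qquad(f\in\R^k,\ j=2,3),
\end{equation}
and $\|\tilde T-T_1\|_\square\le15\kappa^3\eta$.
\end{lemma}

\begin{proof}
The norm $\|\hat T-T\|_\square$ is attained at one of $2^{3k}$ triples of sign vectors. By Hoeffding's inequality it exceeds $\eta$ with probability at most $2^{3k}e^{-n\eta^2/2}\le\delta/4$.

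Let $\hat B_A$ be the first form in (\ref{eq:align}). Its population version is
\[
B_A(f,h)=\E[(P_2Af-Pf)_y(P_3h)_y],
\]
and $\|\hat B_A-B_A\|_\square\le2\kappa\eta$ for feasible $A$. The matrix $A=P_2^{-1}P$ is feasible and has $B_A=0$. By (\ref{eq:groth}), $\|\hat B_{A_2}\|_\square\le4\kappa\eta+\eta$, and so $\|B_{A_2}\|_\square\le7\kappa\eta$. The choice $h=\kappa^{-1}P_3^{-1}\operatorname{sign}(P_2A_2f-Pf)\in[-1,1]^k$ gives (\ref{eq:aligned}) for $j=2$. The case $j=3$ is symmetric.

For $f,g,h\in[-1,1]^k$, the value $\tilde T(f,g,h)$ is within $\kappa^2\eta$ of $\E[(Pf)_y(P_2A_2g)_y(P_3A_3h)_y]$. Replacing $P_2A_2g$ by $Pg$ costs at most $7\kappa^3\eta$. Then replacing $P_3A_3h$ by $Ph$ costs at most $7\kappa^2\eta$.
\end{proof}

The next lemma shows that the population objective grows linearly away from $U=I$, with a slope that does not depend on $k$. It applies to each row separately, which is why rare classes cause no difficulty.

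\begin{lemma}\label{lem:sharp}
Let $\rho$ be a probability vector with $\rho_z\ge\rho_\ell+\gamma$ for all $\ell\ne z$. For every $u\in\R^k$ whose entries sum to one,
\[
\frac\gamma2\,|u-e_z|_\infty\le\rho_z-\langle u,\rho\rangle+\frac{17}{\gamma}\,\E_s\langle u,s\rangle_- .
\]
\end{lemma}

\begin{proof}
We have $|u-e_z|_\infty=\langle u,\sigma\rangle$, where $\sigma$ is either $\pm(\one-e_z)$ or $\pm e_j$ for some $j\ne z$. Put $v=\rho_z\one-\rho-\frac\gamma2\sigma$. Then $v\ge0$ and $v_z=0$, and the claim is that $\langle u,v\rangle\ge-\frac{17}\gamma\E_s\langle u,s\rangle_-$.

Let $\tau=\gamma/4$ and $\mu=\tau v/t$, with $t\in(0,3/2]$ chosen below. We show that the product Bernoulli law with mean $\mu$ has density at most $e$ with respect to the law of $s$. A coordinate with $\mu_\ell\le\tau$ contributes a factor of at most $(1-\mu_\ell)/(1-\tau)\le\exp(\frac43(\tau-\mu_\ell))$. A coordinate with $\mu_\ell>\tau$ contributes at most $\mu_\ell/\tau$.

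If $\sigma=\pm(\one-e_z)$, take $t=\rho_z\mp\gamma/2\ge\gamma/2$. Then $\mu_\ell=\tau(1-\rho_\ell/t)\le\tau$ for $\ell\ne z$, and $\sum_\ell(\tau-\mu_\ell)\le\tau+\tau/t\le3/4$. The density is at most $e$.

If $\sigma=\pm e_j$, take $t=\rho_z\ge\gamma$. Only $\mu_j$ can exceed $\tau$, and $\mu_j\le3\tau/2$. The positive differences $\tau-\mu_\ell$ sum to at most $(\tau/t)(1+\gamma/2)\le3/8$. The density is at most $\frac32e^{1/2}<e$.

In both cases $\langle u,\mu\rangle\ge-e\,\E_s\langle u,s\rangle_-$. Multiply by $t/\tau\le6/\gamma$ and use $6e<17$.
\end{proof}

\begin{lemma}\label{lem:soft}
Suppose that $\|\hat T-T\|_\square\le\eta$ and that $R$ minimizes $\Psi$ to accuracy $\eta$. Then the soft label of Algorithm~\ref{alg} satisfies $|w|_1\le\kappa^3$ and
\begin{equation}\label{eq:bias}
\E\,\big|\E[w(\ty)\mid x,y]-e_y\big|_1\le4211\,\kappa^7\gamma^{-2}\eta .
\end{equation}
\end{lemma}

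\begin{proof}
Define $N_1$ and $\Psi_1$ as in (\ref{eq:psi}), with $T_1$ in place of $\tilde T$. For feasible $V$,
\[
\sum_{i,j}V_{ij}T_1(g,e_i,e_j)=\E[(Pg)_y\,(PVP^\top)_{yy}],\qquad 0\le(PVP^\top)_{yy}\le1 .
\]
One feasible choice is $V=vv^\top$, where $v$ is $\kappa^{-1}P^{-1}$ applied to the indicator vector of $\{z:(Pg)_z<0\}$. Hence
\[
\kappa^{-2}\,\E((Pg)_y)_-\le N_1(g)\le\E((Pg)_y)_- .
\]
In particular, the feasible matrix $P^{-1}$ has $\Psi_1(P^{-1})=-\E P(y,y)$. Applying Lemma~\ref{lem:sharp} to each row of $U=PR$ gives
\begin{equation}\label{eq:growth}
\tfrac\gamma2\,\E|U[y]-e_y|_\infty\le\Psi_1(R)-\Psi_1(P^{-1}).
\end{equation}

By (\ref{eq:groth}) and Lemma~\ref{lem:align}, $|N(g)-N_1(g)|\le30\kappa^3\eta|g|_\infty$. For a uniform random sign vector $\xi$, the sum in (\ref{eq:psi}) equals $\E_\xi\tilde T(R\xi,\xi,\one)$, so its error is at most $15\kappa^4\eta$. Thus $|\Psi-\Psi_1|\le525\kappa^6\eta/\gamma$ on the whole feasible set. The right side of (\ref{eq:growth}) is therefore at most $1051\kappa^6\eta/\gamma$, and
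\[
\E|U[y]-e_y|_\infty\le2102\,\kappa^6\gamma^{-2}\eta .
\]

Let $U'=P_2A_2R$. Every vector $v$ satisfies $|v|_\infty\le\E_\xi|\langle v,\xi\rangle|$, so (\ref{eq:aligned}) with $f=R\xi$ gives $\E|U'[y]-U[y]|_\infty\le7\kappa^3\eta$. By conditional independence, $\E[w\mid x,y]=U[y]\circ U'[y]$, and
\[
U[y]\circ U'[y]-e_y=U[y]\circ(U'[y]-e_y)+(U_{yy}-1)e_y .
\]
Since $|U[y]|_1\le\kappa$, the $\ell_1$ norm of this vector is at most $2\kappa|U[y]-e_y|_\infty+\kappa|U'[y]-U[y]|_\infty$. This proves (\ref{eq:bias}). Finally, $|w|_1\le\|R\|_\infty\|A_2R\|_\infty\le\kappa^3$.
\end{proof}

\begin{theorem}\label{thm:general}
For every score, every distribution of $(x,y)$ and all $(\gamma,\kappa)$-admissible noise, with probability at least $1-\delta$ the NBCP threshold satisfies
\[
p(y\in C_{\hat q}(x))\ge1-\alpha,\qquad \hat q\le q^*(1-\alpha+2\Delta),\qquad
\Delta=\frac{4300\,\kappa^7}{\gamma^2}\sqrt{\frac{6k+2\log(4/\delta)}{n}} .
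\]
In particular, NBCP has slack $2\Delta$. Its running time is polynomial in $n$, $k$, $\kappa$, $1/\gamma$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
The problems (\ref{eq:align}) are convex, and their objectives are evaluated by semidefinite programs of polynomial size. The function $\Psi$ is convex, with a polynomial Lipschitz constant, on a polytope of Frobenius diameter at most $2\kappa\sqrt k$. A bounded stochastic subgradient is obtained, to any required precision, by drawing $s$ and solving the program for $N(Rs)$. The projected stochastic subgradient method \citep{nemirovski} therefore reaches accuracy $\eta$ in polynomial time, with probability at least $1-\delta/4$.

Together with Lemma~\ref{lem:align}, this shows that Lemma~\ref{lem:soft} applies with probability at least $1-\delta/2$. The left side of (\ref{eq:bias}) bounds $|F^w(q)-F^c(q)|$ for all $q$. Condition on $w$ and apply Lemma~\ref{lem:threshold}, noting that $5\kappa^3\sqrt{\log(2/\delta)/n}\le5\kappa^3\eta$.
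\end{proof}

The bound (\ref{eq:bias}) does not involve the score. The same soft labels estimate the clean risk of every classifier, under every loss with values in $[0,1]$, with bias $O(\sqrt{k/n})$.

\subsection{A Correction Term that is Independent of the Number of Classes}

We call the model (\ref{eq:model}) \emph{$b$-balanced} if, for all $z\in[k]$ and $j=1,2,3$,
\[
\pi_z\ge\frac1{bk},\qquad p(\ty^j=z)\le\frac bk,\qquad\|P_j^{-1}\|\le b,\qquad P(z,z)\ge\frac12+\frac1b .
\]
For example, take equally frequent classes and any three doubly stochastic matrices with diagonal entries at least $1-\epsilon>1/2$. This model is $b$-balanced with $b=2/(1-2\epsilon)$. In this subsection, all constants depend only on $b$.

The plan is to approximate $P_j^{-1}$ by a polynomial of low degree in the observable label frequencies. Such a polynomial can be estimated without bias.

Let $\Pi=k\operatorname{diag}(\pi)$. Let $Q_{ij}=P_i^\top\Pi P_j$, for $i\ne j$, be $k$ times the joint probability table of $(\ty^i,\ty^j)$. Let $J$ be the $k\times k^2$ matrix with entries $J(i_3,(i_1,i_2))=k\,p(\ty=(i_1,i_2,i_3))$. We refer to $J$ and the $Q_{ij}$ as \emph{tables}. Their row and column sums are at most $b$, so their norms are at most $b$. The column sums of $P_j$ are at most $b^2$, so $\|P_j\|\le b$. Also $\pi_z\le2b/k$ and $\|Q_{ij}^{-1}\|\le b^3$.

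Let $G\odot H$ be the columnwise Kronecker product. A \emph{formula} is a binary tree with matrices at its leaves. Each internal node computes, from the values $M,M'$ of its children, one of $MM'$, $M\odot M'$, or $aM+a'M'$ with $|a|,|a'|\le3$. Repeated occurrences of a matrix are separate leaves.

\begin{lemma}\label{lem:stable}
Consider a formula of depth $d$ whose nodes all have norm at most $K$, where $K\ge2$. Put $\Lambda=(2K+2)^d$, and perturb each leaf by at most $\rho\le1/\Lambda$ in spectral norm. Then every node changes by at most $\Lambda\rho$. With the other leaves fixed at their perturbed values, the root is an affine function of any one leaf, and the linear part $\mathcal L$ of this function satisfies $\|\mathcal L(Z)\|_F\le\Lambda\|Z\|_F$.
\end{lemma}

\begin{proof}
Both products are bilinear. Their spectral norm is at most $\|M\|\|M'\|$, and their Frobenius norm is at most $\min(\|M\|_F\|M'\|,\|M\|\|M'\|_F)$. For $\odot$, the first bound holds because $M\odot M'$ is a submatrix of $M\otimes M'$, and the second is checked column by column.

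If the children of a node change by at most $t\le1$, the node changes by at most $\max(2Kt+t^2,6t)\le(2K+2)t$. Induction gives the first claim. Along the path from a leaf to the root, each sibling does not depend on that leaf and has norm at most $K+1$. Each step is therefore affine and multiplies Frobenius distances by at most $K+1$.
\end{proof}

\begin{lemma}\label{lem:formula}
There is a constant $K\ge2$ such that, for all large $n$, there are formulas $H_1,H_2,H_3$ of depth $O(\log\log n)$ with the following properties. Their structure depends only on $b$ and $n$, and their leaves are tables or identity matrices. In every $b$-balanced model with $k\le n$, all their nodes have norm at most $K$, and $\|P_jH_j-I\|\le n^{-2}$.
\end{lemma}

\begin{proof}
At first, allow the inverses $Q_{ij}^{-1}$ as leaves. We have $Q_{32}^{-1}Q_{31}=P_2^{-1}P$, $Q_{23}^{-1}Q_{21}=P_3^{-1}P$, and $J(G\odot H)=P_3^\top\Pi\,((PG)\circ(P_2H))$. Hence the operation
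\[
G*H=Q_{31}^{-1}J\big(G\odot(Q_{32}^{-1}Q_{31}H)\big)
\qquad\text{satisfies}\qquad
P(G*H)=(PG)\circ(PH).
\]
Let $G_0=I$ and $G_{t+1}=3\,G_t*G_t-2\,(G_t*G_t)*G_t$. Then $PG_t$ is obtained by applying $\phi(u)=3u^2-2u^3$ to each entry of $P$, $t$ times.

The map $\phi$ is increasing on $[0,1]$. It satisfies $\phi(1-u)=1-\phi(u)$, $\phi(u)<u$ on $(0,1/2)$, and $3\phi(u)\le(3u)^2$. Every entry of $P$ is within $1/2-1/b$ of the corresponding entry of $I$. After a constant number $t_0$ of steps it is within $1/6$, and after $t\ge t_0$ steps it is within $2^{-2^{t-t_0}}$. Thus $\|PG_t-I\|\le n^{-3}$ for some $t=O(\log\log n)$. Take
\[
H_1=G_t,\qquad H_2=Q_{32}^{-1}Q_{31}G_t,\qquad H_3=Q_{23}^{-1}Q_{21}G_t,
\]
so that $P_jH_j=PG_t$. For every $i$, $0\le PG_i\le I+P$ entrywise, whence $\|G_i\|\le b(1+b)$. Each node is obtained from leaves and some $G_i$ by a bounded number of operations, so all nodes have bounded norm.

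It remains to remove the inverses. For $Q=Q_{ij}$, let $X_0=b^{-2}Q_{ji}=b^{-2}Q^\top$ and $X_{h+1}=2X_h-X_hQX_h$. Then $\|I-QX_0\|\le1-b^{-8}$ and $I-QX_{h+1}=(I-QX_h)^2$. So $\|X_h\|\le2b^3$ for all $h$, and $\|X_h-Q^{-1}\|\le n^{-3}$ for some $h=O(\log\log n)$. Substitute this formula for each inverse. By Lemma~\ref{lem:stable}, the existing nodes change by at most $n^{-3}\log^{O(1)}n$.
\end{proof}

\begin{theorem}\label{thm:balanced}
For every $b$ there are a constant $C$ and a polynomial-time algorithm with the following property. For every score and every $b$-balanced model with
\[
k\le n/\log^C(8n/\delta),
\]
with probability at least $1-\delta$ its threshold satisfies
\[
p(y\in C_{\hat q}(x))\ge1-\alpha,\qquad\hat q\le q^*\Big(1-\alpha+C\sqrt{\log(2/\delta)/n}\Big).
\]
\end{theorem}

\begin{proof}
We write $\lesssim$ for an inequality up to a constant power of $\log(8n/\delta)$. These powers depend only on $b$, and $C$ is chosen large compared to all of them. The hypothesis implies $n\ge2^C$, so Lemma~\ref{lem:formula} applies.

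\emph{The algorithm.} The three formulas have $D\lesssim1$ table leaves in total, and $\Lambda\lesssim1$. Give each such leaf its own block of $m=\lfloor n/D\rfloor$ samples from the first half, and replace it by the empirical table of that block. Denote the resulting matrices by $\hat H_j$. With $\maj(u,v,t)=uv+ut+vt-2uvt$ applied entrywise, set
\[
w(\ty)=\maj\big(\hat H_1[\ty^1],\hat H_2[\ty^2],\hat H_3[\ty^3]\big).
\]
We show that, with probability at least $1-\delta/2$, $w$ satisfies the assumptions of Lemma~\ref{lem:threshold} with $W=5(K+1)^3$ and $\beta=n^{-1/2}$. The threshold of that lemma then has the required properties.

\emph{Accuracy of the leaves.} An empirical table is an average of $m$ i.i.d.\ matrices $Z$, each with a single nonzero entry equal to $k$. Here $\|Z\|=k$, and $\E ZZ^\top$ and $\E Z^\top Z$ are diagonal with entries at most $bk$. By the matrix Bernstein inequality \citep[Corollary~6.2.1]{tropp}, its spectral error exceeds $\rho$ with probability at most
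\[
2k^2\exp\Big(-\frac{m\rho^2}{2bk+4k\rho/3}\Big).
\]
We can therefore choose $\rho\lesssim\sqrt{k/n}$, with $\rho\le1/\Lambda$, so that all the errors are at most $\rho$ with probability at least $1-\delta/4$. Call a leaf \emph{accurate} if its error is at most $\rho$. If all leaves are accurate, the rows of $\hat H_j$ have Euclidean length at most $K+1$ by Lemma~\ref{lem:stable}. The Cauchy--Schwarz inequality then gives $|w|_1\le5(K+1)^3$.

\emph{The bias at a fixed threshold.} Let $M^q_{z\ell}=p(\ell\in C_q(x)\mid y=z)$. For $0\le i\le D$, evaluate the formulas with the first $i$ table leaves empirical and the others exact. Let $U_j$ be $P_j$ times the value of the $j$th formula, and put
\[
\beta_i(q)=\sum_{z,\ell}\pi_zM^q_{z\ell}\,\big(\maj(U_1,U_2,U_3)-I\big)_{z\ell}.
\]
Since $\maj$ is affine in each argument, (\ref{eq:model}) gives $\beta_D(q)=F^w(q)-F^c(q)$. Lemma~\ref{lem:formula} gives $|\beta_0(q)|=O(k/n^2)$.

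The displayed expression is affine in each leaf. Hence
\[
\beta_i(q)-\beta_{i-1}(q)=\langle\psi_i,\hat p_i-p_i\rangle,
\]
where $k\hat p_i$ and $kp_i$ are the empirical and exact tables at leaf $i$, and the matrix $\psi_i$ depends only on the earlier blocks. Suppose that the earlier leaves are accurate and, without loss of generality, that leaf $i$ belongs to $H_1$. With $\mathcal L$ as in Lemma~\ref{lem:stable},
\[
\langle\psi_i,Z\rangle=\sum_{z,\ell}\pi_zM^q_{z\ell}\,\Gamma_{z\ell}\,\big(P_1\mathcal L(kZ)\big)_{z\ell},\qquad\Gamma=U_2+U_3-2\,U_2\circ U_3 .
\]
The polynomial $v+t-2vt$ vanishes at $(0,0)$ and at $(1,1)$. The entries of $U_2,U_3$ are bounded, and $\|U_j-I\|\le b\Lambda\rho+n^{-2}\lesssim\sqrt{k/n}$. Therefore
\[
\|\Gamma\|_F\lesssim\|U_2-I\|_F+\|U_3-I\|_F\lesssim k/\sqrt n,\qquad
\|\psi_i\|_F\le2b^2\Lambda\|\Gamma\|_F\lesssim k/\sqrt n .
\]
Given the earlier blocks, $\langle\psi_i,\hat p_i\rangle$ is an average of $m$ i.i.d.\ entries of $\psi_i$. They are bounded by $\|\psi_i\|_F$. Each cell has probability at most $b/k$, so their variance is at most $(b/k)\|\psi_i\|_F^2\lesssim k/n$. By Bernstein's inequality, with conditional probability at least $1-\delta/(8Dn^3)$,
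\begin{equation}\label{eq:increment}
|\beta_i(q)-\beta_{i-1}(q)|\lesssim\frac{\sqrt k}{n}+\frac{k}{n^{3/2}}\lesssim\frac{\sqrt k}{n}.
\end{equation}

\emph{Uniformity in the threshold.} Group the thresholds by the value of $\lfloor n\sum_{z,\ell}M^q_{z\ell}\rfloor$. There are at most $nk^2+1\le2n^3$ groups. Every entry of $M^q$ is nondecreasing in $q$, so $\sum_{z,\ell}|M^q_{z\ell}-M^{q'}_{z\ell}|\le1/n$ within a group. If all leaves are accurate, $\beta_D$ thus varies by $O(1/n)$ within a group. Apply (\ref{eq:increment}) to all $i$ and to one threshold from each group. With probability at least $1-\delta/2$, all leaves are accurate and
\[
\sup_q|F^w(q)-F^c(q)|\lesssim\frac1{\sqrt n}\sqrt{\frac kn}.
\]
By the hypothesis on $k$, the supremum is then at most $n^{-1/2}$.
\end{proof}

\subsection{Lower Bounds on the Prediction Size}

We now show that these guarantees cannot be substantially improved, even for identical annotators. Fix $\alpha,\delta\in(0,1/4]$, $\epsilon\in(0,1/2)$ and $r\ge1$. Let $\mathcal P$ be the family of models in which each of $n$ samples has $r$ labels, drawn independently given $(x,y)$ from row $y$ of a common unknown matrix with diagonal entries at least $1-\epsilon$.

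The hard instances are as follows. Let $m=\lfloor k/3\rfloor$ and form $m$ pairs, each with a \emph{heavy} and a \emph{light} class. Each pair has probability $\omega/m$. The remaining classes share the probability $1-\omega$ equally and are always labeled correctly. A pair has parameters
\[
(\theta,v,u)\in[0,\theta_0]\times[0,\epsilon]\times[1-\epsilon,1],\qquad 0<\theta_0\le\alpha/2 .
\]
The light class holds a fraction $\theta$ of the probability of the pair. Labels stay within the pair. A label names the light class with probability $v$ if the true class is heavy, and with probability $u$ if it is light. The input $x$ is uniform on $(0,1)$ and independent of everything else. The score is $x$ on the heavy classes and $1+x$ on the others.

\begin{lemma}\label{lem:test}
Let $\mu_0,\mu_1$ be distributions of $(\theta,v,u)$ under which $\theta$ has means $\bar\theta-g$ and $\bar\theta+g$, where $g>0$ and $mg^2\ge10\theta_0^2$. Set $\omega=(1-\alpha)/(1-\bar\theta)$, and draw the parameters of the pairs i.i.d.\ from $\mu_0$ or from $\mu_1$. If the two resulting laws of the calibration set are within total variation distance $1/4$, then no procedure has slack $g/4$ on these instances.
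\end{lemma}

\begin{proof}
We have $1-\alpha\le\omega\le1-\alpha/2$. Each heavy class has probability above $1/(2m)$, and every other class has probability at most $\alpha/m$. Let $h$ be the total probability of the heavy classes. Since $x$ is uninformative, a set predictor of expected size at most $m$ has coverage at most $h$.

By Chebyshev's inequality, the average of the $m$ values of $\theta$ is within $g/2$ of its mean with probability at least $0.9$. Under $\mu_0$ this implies $h\ge1-\alpha+g/4$, so (\ref{eq:slack}) with $\Delta=g/4$ forces $\E|\hat C(x)|\le m$. Under $\mu_1$ it implies $h<1-\alpha$, so (\ref{eq:slack}) forces $\E|\hat C(x)|>m$. The event $\E|\hat C(x)|\le m$ is determined by the output of the procedure. It would have probability at least $0.65$ under one law and at most $0.35$ under the other, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
There are $c>0$ and $k_0$, depending only on $\alpha,\epsilon,r$, such that the following hold for $k\ge k_0$.
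\begin{enumerate}
\item[(a)] For every $n$, the slack of any procedure on $\mathcal P$ is at least
\[
\frac{c}{\log^2k}\,\min\Big\{1,\sqrt{\frac{k\log k}{n}}\Big\}.
\]
\item[(b)] There is $b=b(\alpha,\epsilon)$ such that, if $n\le k^{1-\xi}$ with $\xi>0$, the slack of any procedure on the $b$-balanced members of $\mathcal P$ is at least $c$. Here $c$ and $k_0$ also depend on $\xi$.
\item[(c)] If $r\le2$, the slack of any procedure on $\mathcal P$ is at least $c$ for every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $v=\epsilon/2$. Let $\nu_u$ be the law of $r$ independent Bernoulli$(u)$ variables, and let $\chi_u=\nu_u/\nu_v-1$. Then $|\chi_u|\le v^{-r}$, and $\chi_u$ has mean zero under $\nu_v$. Within a pair, the labels $\ty\in\{0,1\}^r$ of one sample have density $1+\theta\chi_u(\ty)$ with respect to $\nu_v$.

Let $\mathcal V_L$ be the linear span of the constants and of all products of at most $L$ of the functions $(\theta,u)\mapsto\theta\chi_u(\ty)$, $\ty\in\{0,1\}^r$. Let $g$ be the uniform distance on $[0,\theta_0]\times[1-\epsilon,1]$ from the function $\theta$ to $\mathcal V_L$.

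For $f\in\mathcal V_L$, the function $\theta-f$ is a polynomial of degree at most $L$ in $\theta$. Its derivative at $\theta=0$ is a polynomial of degree at most $r$ in $u$, which equals $1$ at $u=v$ because $\chi_v=0$. By equivalence of norms on polynomials of degree at most $r$, this derivative has modulus at least $c_1(\epsilon,r)>0$ at some $u\in[1-\epsilon,1]$. Markov's polynomial inequality bounds the derivative by $2L^2\sup|\theta-f|/\theta_0$. Therefore
\[
g\ge c_1\theta_0/(2L^2).
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure of total variation norm one that annihilates $\mathcal V_L$ and integrates $\theta$ to $g$. Twice its negative and positive parts are probability measures $\mu_0,\mu_1$. They agree on $\mathcal V_L$, and their means of $\theta$ differ by $2g$.

To compare the laws of the data, condition on the pair, or remaining class, to which each sample belongs. This assignment has the same law in both cases, and given it the pairs are independent. The labels of a pair with $N$ samples have density
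\[
\sum_{A\subseteq[N]}\ \int\prod_{i\in A}\theta\chi_u(\ty_i)\,d\mu
\]
with respect to $\nu_v^{\otimes N}$, where $\mu$ is $\mu_0$ or $\mu_1$. In the difference of the two densities, the terms with $|A|\le L$ cancel. The others are orthogonal in $L^2(\nu_v^{\otimes N})$ and bounded by $2(\theta_0v^{-r})^{|A|}$. The squared total variation distance for this pair is thus at most $\sum_{d>L}\binom Nd(\theta_0v^{-r})^{2d}$.

Since $N$ is binomial, $\E\binom Nd\le(en/(md))^d$. Choose
\[
L=\lceil\log_2k\rceil,\qquad\theta_0=\min\Big\{\frac\alpha2,\ v^r\sqrt{\frac{mL}{16en}}\Big\}.
\]
The expected squared distance is at most $\sum_{d>L}16^{-d}\le16^{-L}$. By Jensen's inequality and summation over the pairs, the total distance is at most $m4^{-L}\le1/k$. Also $mg^2/\theta_0^2\ge c_1^2m/(4L^4)\ge10$ for large $k$. Lemma~\ref{lem:test} gives (a).

(b) Repeat the construction with $\theta\in[\alpha/4,\alpha/2]$ and $L=\lceil1/\xi\rceil$. The derivative computation shows that $\theta-f$ is a nonzero polynomial for every $f\in\mathcal V_L$. Since $\mathcal V_L$ is finite-dimensional, $g$ is a positive constant. The two conditional laws coincide unless some pair receives more than $L$ samples. This has probability at most $m(n/m)^{L+1}=O(k^{-\xi})$, so Lemma~\ref{lem:test} applies for large $k$. In these instances $\pi_z\ge\alpha/(2k)$, every noisy label has probability at most $1/m\le5/k$, and $\|P^{-1}\|\le\sqrt2/(1-2\epsilon)$. They are therefore $b$-balanced for some $b(\alpha,\epsilon)$.

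(c) For $r\le2$, the law of the labels in a pair depends only on the mean $a$ and the variance $\sigma^2$ of the variable that equals $u$ with probability $\theta$ and $v$ otherwise. These are constant along the curve
\[
v=a-\sigma\sqrt{\theta/(1-\theta)},\qquad u=a+\sigma\sqrt{(1-\theta)/\theta}.
\]
Start at the interior point $(\theta,v,u)=(\alpha/4,\epsilon/2,1-\epsilon/2)$ and increase $\theta$ by a small constant $2g$. Apply Lemma~\ref{lem:test} to the point masses at the two ends, with $\theta_0=\alpha/2$.
\end{proof}

Returning all classes has slack $1$. Theorems~\ref{thm:general} and~\ref{thm:lower}(a) therefore show that, for fixed $r\ge3$ and $\delta$ and all large $k$, the optimal slack on $\mathcal P$ is $\min\{1,\sqrt{k/n}\}$ up to a factor $O(\log^2k)$, for every $n$. The obstacle is a large number of rare classes whose names are often given by mistake to common ones.

\subsection{More General Noise Models}\label{sec:more}

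\textbf{Two annotators and the classifier.} Theorem~\ref{thm:general} uses the third label only through $T$, since the soft label does not involve it. It is enough that $\ty^1$, $\ty^2$ and $(x,\ty^3)$ be independent given $y$. We may thus take $\ty^3$ to be the top prediction of the classifier, provided that its confusion matrix satisfies $\|P_3^{-1}\|_\infty\le\kappa$. This holds if its accuracy on each class is at least $1/2+1/(2\kappa)$. Theorem~\ref{thm:lower}(c) shows that some assumption on the features is needed here.

\medskip\noindent
\textbf{Feature-dependent noise.} Partition the input space into $M$ known cells, and let each cell have its own unknown $(\gamma,\kappa)$-admissible matrices. Regard each pair (cell, class) as a class. The resulting block-diagonal matrices are again admissible. Summing the soft label over the cell index preserves both bounds of Lemma~\ref{lem:soft}, so Theorem~\ref{thm:general} holds with $kM$ in place of $k$.

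Suppose, more generally, that the data are within total variation distance $\zeta$ of such a model with the same law of $(x,y)$. Then $\|\hat T-T\|_\square$ increases by at most $2\zeta$, and $F^w$ changes by at most $2\kappa^3\zeta$. Theorem~\ref{thm:general} therefore holds with $\eta+2\zeta$ in place of $\eta$ in the algorithm and in $\Delta$. For example, let $x\in[0,1]^d$ and let the admissible matrices $P_j(x)$ be Lipschitz in $\|\cdot\|_\infty$, with a known constant. Cubes of side $h$ give $M=h^{-d}$ and $\zeta=O(h)$. For $k\le n$ and fixed $\delta$, optimizing over $h$ gives slack $O((k/n)^{1/(d+2)})$, with no smoothness assumption on $p(y\mid x)$.

\section{Related Work}\label{sec:related}

\citet{einbinder} gave conditions under which standard CP remains conservative with noisy labels. \citet{sesia}, \citet{clarkson} and \citet{bortolotti} correct the threshold using a noise matrix, and \citet{sesia} also treat a matrix that is estimated with the help of clean data. The closest guarantee to ours is that of \citet{penso}, from whom we take the high-probability form of coverage and the thresholding argument of Lemma~\ref{lem:threshold}. Their correction term is
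\[
\frac{1+\epsilon}{1-\epsilon}\sqrt{\frac{\log(4/\delta)}{2n}}
\]
for one label per sample and uniform noise of known level $\epsilon$. A bound for a known general matrix appears in \citet{thesis}. Theorem~\ref{thm:balanced} has the same order as the displayed term, for unknown general matrices. Theorem~\ref{thm:lower} shows that its three additional requirements (repeated labels, balance, and enough samples per class) cannot simply be dropped.

Identifiability of the model (\ref{eq:model}) follows from Kruskal's theorem \citep{allman}. The insufficiency of two labels, which underlies Theorem~\ref{thm:lower}(c), is also known \citep{liu}. Finite sample results have been based on estimating the parameters. The spectral estimator of \citet{zhang} is guaranteed to work for $n$ of order $k^5/(\pi_{\min}^2\sigma^{13})$, where $\pi_{\min}$ is the smallest class probability and $\sigma$ is the smallest singular value of the pairwise label tables. \citet{steinhardt} estimate risks from three views with a sample size polynomial in $k$, $1/\pi_{\min}$ and conditioning parameters, and report a roughly cubic dependence on $k$ in practice. Under our conditions, Theorem~\ref{thm:general} needs a sample size linear in $k$, with no dependence on $\pi_{\min}$. Recently, \citet{dejuan} gave finite sample guarantees for estimating a noise matrix through selective classification, and \citet{hanada} studied probability calibration from several unreliable labels of a binary outcome.

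Several of our tools are adapted from other settings. Signed soft labels are used in loss correction for known noise \citep{natarajan}. Aligning the views is standard in tensor methods \citep{anandkumar}, and testing nonnegativity by a semidefinite condition on moments is standard in polynomial optimization \citep{lasserre}. Lemma~\ref{lem:formula} uses the purification map of \citet{mcweeny} and the Newton--Schulz iteration. Independent blocks are used for bias reduction by \citet{koltchinskii}. The lower bound follows the moment matching method of \citet{lepski} and \citet{wu}.

\section{Conclusions}

We showed that CP can be calibrated for many classes with neither clean labels nor a known noise matrix. With three labels per sample, the optimal correction term is $\sqrt{k/n}$ up to logarithmic factors, and a convex program attains it. For balanced models it drops to the clean-label rate $1/\sqrt n$ once each class has polylogarithmically many samples.

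These results concern rates. The constants are large, the algorithms need the bounds $(\gamma,\kappa)$ or $b$, and we have not evaluated them experimentally. Practical correction terms and the exact logarithmic factor in the general case remain open, as does the case of annotators whose errors are substantially dependent given the input and its class.

\end{document}
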